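# The Three-Receiver Gray-Wyner Rate Region for Multivariate Gaussian Sources: Characterization to Within One Bit per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gray-Wyner network with three receivers has seven links, one for each nonempty set of receivers. This paper determines its entire lossy rate region to within one bit per source dimension on each link. The result holds for every memoryless, jointly Gaussian triple of vector sources and all positive square-error distortion levels. The outer bound consists of 18 explicit linear inequalities, parametrized by the three error covariances of the marginal rate distortion functions. The inner bound uses linear maps, entropy-coded scalar quantizers and modulo-two sums.

With a larger universal constant, the same polyhedron approximates the region of every log-concave source. Without their additive constants, the 18 inequalities give the exact lossless region of linear sources over a finite field.

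Three is the largest number of receivers that admits such a description. With four or more, no fixed number of linear inequalities approximates all Gaussian regions to within a gap independent of the distortions.

## I. Introduction, Literature Review, Main Results

In the network of Gray and Wyner [1], one encoder serves two receivers through a common link and two private links. The natural extension to $L$ receivers has a link for every nonempty $S\subseteq\{1,\dots,L\}$.

Let $X:\Omega\to\mathbb R^p$ be a zero-mean random variable (RV) with covariance $Q_X\succ0$. Receiver $i$ wants $X_i=B_iX$, where $B_i$ is a fixed matrix. Every zero-mean jointly Gaussian tuple has this form, with $p$ the rank of its covariance.

The encoder maps $n$ independent copies $X^n$ of $X$ to messages $M_S$. Receiver $i$ computes $\widehat X_i^n$ from $(M_S)_{S\ni i}$. Given distortions $\Delta_i>0$, a nonnegative vector $R=(R_S)$ belongs to the rate region $\mathcal R(\Delta)$ if, for every $\epsilon>0$, some code has rates at most $R_S+\epsilon$ and

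$$\frac1n\sum_{t=1}^n\mathbf E\|X_{i,t}-\widehat X_{i,t}\|^2\le\Delta_i+\epsilon,\qquad i=1,\dots,L .$$

The achievable pairs $(R,\Delta)$ form a closed convex set. Logarithms are to base 2.

For $L=2$, [1] expresses the region through an auxiliary RV $W$. For scalar Gaussian pairs, the lossy common information was studied in [3], [4], the rate trade-offs in [5], [6], and second-order rates in [7]. Bounds for non-Gaussian pairs appear in [8]. Stylianou, Charalambous and van Schuppen [2] consider multivariate Gaussian pairs. They propose a parametrization by the conditional covariances of a Gaussian $W$ and leave the resulting optimization open. Their goal, an explicit description of the region by covariance matrices, is the starting point here. None of their results is used.

For $L=3$ the links $12$, $13$ and $23$ overlap, and the formula of [1] no longer applies. The closest earlier results concern two special cases.

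- The links $13$ and $23$ alone give a two-description problem. Gaussian versions of it were solved by Ozarow [9] and by Wang and Viswanath [10]. Constant-gap results for more descriptions of one scalar source are given in [11], [12].
- Independent bit streams, each wanted by a set of receivers, give the problem of Grokop and Tse [13]; see also [14]. Its region has 15 inequalities and requires network coding.

To the author's knowledge, no exact or constant-gap characterization of the seven-link region was known for general correlated Gaussian sources, even scalar ones.

*Main Results of this Paper.* Let $L=3$, and let $i,j,k$ denote distinct receivers. Define

$$D_i=\arg\max\{\det D:\ 0\preceq D\preceq Q_X,\ \operatorname{tr}(B_iDB_i^T)\le\Delta_i\}. \tag{1}$$

This is the error covariance obtained by reverse water-filling for receiver $i$ alone. Put $g(D)=\frac12\log(\det Q_X/\det D)$ and

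$$a_S=g\Big(\frac1{|S|}\sum_{i\in S}D_i\Big)\ \ (S\neq\emptyset),\qquad a_\emptyset=g\big(3(D_1^{-1}+D_2^{-1}+D_3^{-1})^{-1}\big).$$

For Gaussian $X$, the number $a_i$ is the marginal rate distortion function (RDF) $R_{X_i}(\Delta_i)$. For $R\in\mathbb R^7$ and every $S\subseteq\{1,2,3\}$, including $\emptyset$, set

$$s_S=\sum_{T\supseteq S}R_T-a_S,\qquad u_{ij}=s_i+s_j-s_{ij}.$$

Let $\mathcal O(\Delta)$ be the set of $R\ge0$ that satisfy the following $7+3+1+7=18$ inequalities:

$$s_i\ge0,\qquad u_{ij}\ge0,\qquad s_\emptyset\ge0, \tag{2}$$

$$s_\emptyset+s_{ij}\ge-1.5p, \tag{3}$$

$$s_1+s_2+s_3-s_{123}\ge-1.5p, \tag{4}$$

$$s_{123}+\min\{u_{ik}+u_{jk},\ u_{ij}+s_\emptyset,\ 2s_\emptyset\}\ge-2.2p. \tag{5}$$

Write $\mathbf 1$ for the all-ones vector. The results are as follows.

1. Theorem 3 shows that, for every Gaussian source and all $\Delta_i>0$,
$$\mathcal O(\Delta)+p\mathbf 1\subseteq\mathcal R(\Delta)\subseteq\mathcal O(\Delta).$$
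2. Theorems 1 and 2 supply the lower bounds and four realizations that approach them. Neither assumes a Gaussian source.
3. Corollary 1 extends the approximation to log-concave sources. Corollary 2 gives the exact lossless region of linear sources over a finite field.
4. Theorem 4 shows that for $L\ge4$ the number of inequalities needed is unbounded, even if the gap may depend on the source.

The exact Gaussian region is not determined here.

## II. Parametrization of the Three-Receiver Rate Region

*Notation.* For a random vector $V$, write $Q_V=\mathbf E[VV^T]$. The Cauchy-Schwarz inequality gives $Q_{V_1+\dots+V_r}\preceq r\sum_lQ_{V_l}$. The unit vector of link $S$ is $\mathbf e_S$. Put $\ell(\kappa)=\frac p2\log\kappa$ and $b_{ij}=a_i+a_j-a_{ij}$.

The parallel sum of positive definite matrices is $A:B=(A^{-1}+B^{-1})^{-1}$. It is increasing in both arguments and satisfies $A:B\preceq A$. In formulas it binds more tightly than $+$. The function $g$ is decreasing, and

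$$g(A+B)+g(A:B)=g(A)+g(B),\qquad g(\kappa A)=g(A)-\ell(\kappa). \tag{6}$$

In particular,

$$\begin{aligned}g(D_i+D_j)&=a_{ij}-\ell(2),& g(D_1+D_2+D_3)&=a_{123}-\ell(3),\\ g(D_i:D_j)&=b_{ij}+\ell(2),& g(D_1:D_2:D_3)&=a_\emptyset+\ell(3).\end{aligned} \tag{7}$$

The main theorem needs lower bounds, achievable points, and a proof that the two match. The lower bounds come first. Their proof uses Ozarow's device [9] of a noisy copy of the source.

**Theorem 1.** *Let $X$ have finite differential entropy, and put $\delta(X)=\frac12\log\det(2\pi eQ_X)-h(X)$. If $R\in\mathcal R(\Delta)$, then $R+\delta(X)\mathbf e_{123}\in\mathcal O(\Delta)$.*

*Proof.* Adding $\delta(X)$ to $R_{123}$ changes each $s_S$ in the same way as replacing $g$ by $g-\delta(X)$. Make that replacement throughout this proof, so that $g(D)=h(X)-\frac12\log\det(2\pi eD)$. Identities (6) and (7) still hold.

*(a) Preliminaries.* For a set $F$ of links, let $M_F$ be the messages on those links, and put

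$$R(F)=\sum_{S\in F}R_S,\qquad H(F)=\tfrac1nH(M_F)=\tfrac1nI(X^n;M_F).$$

Let $F_i$ be the set of links that reach receiver $i$, and let $F_*$ be the set of all links. For an observation $O$, put $K(O)=\frac1n\sum_t\mathbf E\operatorname{Cov}(X_t|O)$, where $X_t$ is the source vector at time $t$. This matrix decreases when $O$ is enlarged.

First-order optimality in (1) gives $\operatorname{tr}(D_i^{-1}D)\le p$ for every feasible $D$. For a code with slack $\epsilon$, the matrix $K(M_{F_i})/(1+\epsilon')$ is feasible, where $\epsilon'=\epsilon/\min_i\Delta_i$. The argument below uses only

$$H(\{S\})\le R_S,\qquad \operatorname{tr}\big(D_i^{-1}K(M_{F_i})\big)\le p. \tag{8}$$

It can be run with $R+\epsilon\mathbf 1$ and $(1+\epsilon')D_i$, followed by $\epsilon\to0$. So assume (8).

The maximum entropy bound and the arithmetic-geometric mean inequality give

$$\operatorname{tr}\big(D^{-1}K(O)\big)\le p\quad\Longrightarrow\quad\tfrac1nI(X^n;O)\ge g(D). \tag{9}$$

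Take $D$ to be the harmonic mean of one, two or three of the $D_i$. Then

$$H(F_i)\ge a_i,\qquad H(F_i\cup F_j)\ge b_{ij},\qquad H(F_*)\ge a_\emptyset. \tag{10}$$

This proves (2).

The redundancy $\Gamma(F)=R(F)-H(F)$ is nonnegative and increasing in $F$. By (10),

$$u_{ij}\ge\Gamma(F_i\cup F_j),\qquad s_\emptyset\ge\Gamma(F_*). \tag{11}$$

Also, $\Gamma(F\cup G)-\frac1nI(M_F;M_G|M_{F\cap G})=\Gamma(F)+\Gamma(G)-\Gamma(F\cap G)\ge0$. Hence

$$\Gamma(F\cup G)\ge\tfrac1nI(M_F;M_G|M_{F\cap G}). \tag{12}$$

Let $Y^n=X^n+Z^n$, where $Z^n$ is i.i.d. Gaussian noise of covariance $\Lambda$, independent of $X^n$. Define

$$f(F)=\tfrac1nI(X^n;Y^n|M_F)=\tfrac1nh(Y^n|M_F)-h(Z).$$

This function is nonnegative and decreasing, and $f(\emptyset)\ge g(\Lambda)$. If $\Lambda\succeq\theta D_i$, then (8) gives

$$f(F_i)\le\tfrac12\log\det\big(I+\Lambda^{-1}K(M_{F_i})\big)\le\ell(1+1/\theta).$$

For $C\subseteq F\cap G$, the chain rule gives

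$$I(M_F;M_G|M_C)-I(M_F;M_G|M_C,Y^n)=n\big[f(C)-f(F)-f(G)+f(F\cup G)\big].$$

Therefore

$$\tfrac1nI(M_F;M_G|M_C)\ge f(C)-f(F)-f(G). \tag{13}$$

*(b) Proof of (3).* Take $\Lambda=D_1+D_2$, so that $f(F_1),f(F_2)\le p/2$. By (10) and (13),

$$\begin{aligned}R(F_*)+R_{12}+R_{123}&=R(F_1)+R(F_2)+R_3\\&\ge H(F_*)+\tfrac1nI(M_{F_1};M_{F_2})\\&\ge a_\emptyset+g(\Lambda)-p=a_\emptyset+a_{12}-1.5p.\end{aligned}$$

*(c) Proof of (4).* Keep the same $\Lambda$, and put $C_0=\{123\}$. Since $R(F_1)-R_{123}\ge H(F_1)-H(C_0)$ and $f(C_0)\ge f(F_3)$,

$$\begin{aligned}\sum_iR(F_i)-R_{123}&\ge H(F_1\cup F_2)+\tfrac1nI(M_{F_1};M_{F_2}|M_{123})+H(F_3)\\&\ge b_{12}-p+f(F_3)+H(F_3).\end{aligned}$$

The last two terms sum to $\frac1nI(X^n;O)$ with $O=(M_{F_3},Y^n)$. Since $K(O)\preceq K(M_{F_3})$ and $K(O)\preceq\Lambda$, (9) bounds this quantity below by

$$g\big(2(D_3:\Lambda)\big)=a_3+a_{12}-a_{123}-\ell(4/3).$$

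Now (4) follows from $p+\ell(4/3)<1.5p$.

*(d) Proof of (5).* Take $\Lambda=2(D_1+D_2+D_3)$. Then $f(\emptyset)\ge a_{123}-\ell(6)$, and $f(F_i)\le\ell(3/2)$ for all $i$. Put $C_1=F_2\cap F_3=\{23,123\}$, so that $F_1\cap C_1=C_0$. From $nR_{123}\ge I(Y^n;M_{123})$, (12) and (13),

$$\begin{aligned}R_{123}&\ge f(\emptyset)-f(C_0),\\ \Gamma(F_1\cup F_3)\ge\Gamma(F_1\cup C_1)&\ge f(C_0)-f(C_1)-\ell(3/2),\\ \Gamma(F_2\cup F_3)&\ge f(C_1)-2\ell(3/2).\end{aligned}$$

The right sides sum to at least $a_{123}-\ell(81/4)>a_{123}-2.2p$. All seven inequalities in (5) now follow from (11), the monotonicity of $\Gamma$, and symmetry. ∎

**Remark 1.** The proof never replaces an auxiliary RV by a Gaussian one with the same conditional covariance. Such a replacement cannot increase $I(X;W)$, but it can increase the conditional RDFs. It therefore does not give a converse by itself.

Achievability uses entropy-coded dithered quantization [15], applied successively as in [16]. The following form is convenient. Put $\eta=\ell(\pi e/6)<0.26p$.

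**Lemma 1.** *Let $V$ be $\mathbb R^p$-valued with $Q_V\preceq C$, and let $0\prec N\preceq C$. There are a dither $U$ independent of $V$, a discrete index $J=J(V,U)$, and a reconstruction $\widehat V=\widehat V(J,U)$ such that*

$$H(J|U)\le g(N)-g(C)+\eta,\qquad Q_{V-\widehat V}\preceq N,\qquad Q_{\widehat V}\preceq C-N .$$

*Proof.* Choose coordinates in which $C=I$ and $N=\operatorname{diag}(\beta_l)$. If $\beta_l=1$, put $J_l=\widehat V_l=0$. Otherwise let $q_l=\sqrt{12\beta_l(1-\beta_l)}$, and take independent dithers $U_l$, uniform on $[-\frac12,\frac12]$. Let $J_l$ be the integer nearest to $(1-\beta_l)V_l/q_l+U_l$, and put $\widehat V_l=q_l(J_l-U_l)$.

Given $V$, the rounding errors are independent and uniform. Hence $\widehat V=(I-N)V+Z$, where $Z$ has mean zero and covariance $N(I-N)$ and is independent of $V$. Both matrix inequalities follow from $Q_V\preceq I$.

Finally, $J_l-U_l$ determines $(J_l,U_l)$ almost surely, and $h(U_l)=0$. Thus

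$$H(J_l|U_l)=h(\widehat V_l/q_l)\le\tfrac12\log\frac{2\pi e}{12\beta_l}.$$

Sum over $l$. ∎

Define $m\in\mathbb R^7$ and $\chi\in\mathbb R$ by

$$m_{123}=a_{123},\quad m_{ij}=a_{ij}-a_{123},\quad m_i=a_i-a_{ij}-a_{ik}+a_{123},\quad \chi=\sum_Sm_S-a_\emptyset .$$

The four target points are

$$m^{(0)}=m,\qquad m^{(k)}=m+\chi(\mathbf e_{ik}+\mathbf e_{jk}-\mathbf e_1-\mathbf e_2-\mathbf e_3),\quad k=1,2,3.$$

No sign assumption is made on $m$ or $\chi$. Substitution gives

$$m_i-\chi=a_\emptyset-b_{jk},\qquad m_{ik}+\chi=b_{ij}+b_{jk}-a_j-a_\emptyset. \tag{14}$$

**Theorem 2.** *For every source with covariance $Q_X$, there are $r^{(0)},\dots,r^{(3)}\in\mathcal R(\Delta)$ such that*

$$\alpha\cdot r^{(k)}\le\alpha\cdot m^{(k)}+0.82p\,\alpha\cdot\mathbf 1$$

*whenever $0\le\alpha_S\le\alpha_{123}$ for all $S$.*

*Proof.* Each link carries one index from Lemma 1, with a fresh dither. Call $g(N)-g(C)$ its cost. In each realization, receiver $i$ first forms a linear estimate of $X$ from its shared links. Its private link then describes the residual with $N=D_i$. By (1), this meets the distortion $\Delta_i$.

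*(a) The common link.* Put $\bar D=(D_1+D_2+D_3)/3$. Link $123$ describes $X$ with $C=Q_X$ and $N=\bar D$, at cost $m_{123}$. Call its output $W$, and put $E=X-W$.

*(b) Realization of $m^{(0)}$.* Link $ij$ describes $E$ with $C=\bar D$ and $N=(D_i+D_j)/3$, at cost $m_{ij}+\ell(3/2)$. Call its error $E_{ij}$.

Put $A=D_i+D_j$, $A'=D_i+D_k$ and $P=A:A'$. Receiver $i$ combines its two estimates of $E$ with the weights $PA^{-1}$ and $PA'^{-1}$, which sum to $I$. The residual $PA^{-1}E_{ij}+PA'^{-1}E_{ik}$ has second moment at most $2P/3$. Since $D_i\preceq2P$, link $i$ may use $C=2P$. By (6), (7) and $A+A'\succeq3\bar D$, its cost is

$$a_i-g(2P)\le m_i+\ell(8/3).$$

*(c) Realization of $m^{(3)}$.* Use link $12$ as in (b), and call its output $\xi_3$. Split its error into $\xi_i=D_i(D_1+D_2)^{-1}E_{12}$, $i=1,2$. Then

$$X=W+\xi_1+\xi_2+\xi_3,\qquad Q_{\xi_i}\preceq D_i/3,\quad i=1,2,3.$$

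For $i=3$, the bound is the last inequality of Lemma 1. Thus $\xi_3$, which receiver 3 does not see, lies within that receiver's error tolerance.

Link $13$ describes $\xi_2$ with $C=D_2/3$ and $N=N_2=(D_1:D_2+D_2:D_3)/6$. Since $(D_1:D_2):(D_2:D_3)\preceq D_1:D_2:D_3$, identities (6), (7) and (14) bound its cost by

$$b_{12}+b_{23}-a_\emptyset-a_2+\ell(8/3)=m_{13}+\chi+\ell(8/3).$$

Link $23$ describes $\xi_1$ in the same way, with $N_1=(D_1:D_2+D_1:D_3)/6$.

The residual of receiver 1 is $\xi_1+(\xi_2-\widehat\xi_2)$. Its second moment is at most

$$2(D_1/3+N_2)\preceq D_1+D_2:D_3 .$$

With the right side as $C$, link 1 costs $m_1-\chi+\ell(3/2)$. Link 2 is symmetric.

The residual of receiver 3 is $\xi_3+(\xi_1-\widehat\xi_1)+(\xi_2-\widehat\xi_2)$. Its second moment is at most

$$3(D_3/3+N_1+N_2)\preceq2(D_3+D_1:D_2).$$

With the right side as $C$, link 3 costs $m_3-\chi+\ell(3)$. Permuting the receivers gives the realizations of $m^{(1)}$ and $m^{(2)}$.

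*(d) Block codes.* Fix the dithers. The indices are then functions of $X$, and their entropies and the distortions are finite for almost every choice of dithers. Encode each index sequence by a typical-set code with one extra erasure symbol. A receiver that sees an erasure outputs zero. The added distortion tends to zero, because the averages $\frac1n\sum_t\|X_{i,t}\|^2$ are uniformly integrable. Now average over the dithers, using that the achievable set is closed and convex.

This shows that $r^{(k)}=m^{(k)}+w^{(k)}+\eta\mathbf 1$ is achievable, where $w^{(k)}$ lists the terms $\ell(\cdot)$ found above. Numerically, $\ell(3/2)<0.3p$, $\ell(8/3)<0.71p$ and $\ell(3)<0.8p$. So in every realization

$$w^{(k)}_{123}=0,\qquad\sum_{S\ne123}\big(w^{(k)}_S-0.56p\big)^+\le0.56p,$$

where $t^+=\max\{t,0\}$. For the stated $\alpha$, this gives $\alpha\cdot w^{(k)}\le0.56p\,\alpha\cdot\mathbf 1$. Adding $\eta$ proves the theorem. ∎

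Bits can also be moved between links, by the operations used in [13]. Let $\mathcal V$ consist of the vectors

$$\mathbf e_S,\qquad\mathbf e_T-\mathbf e_S\ \ (S\subset T),\qquad\mathbf e_S+\mathbf e_T-\mathbf e_{S\cup T}\ \ (S\cap T=\emptyset),\qquad\mathbf e_{12}+\mathbf e_{13}+\mathbf e_{23}-2\mathbf e_{123}.$$

Let $\mathcal K=\{\alpha:\alpha\cdot v\ge0\text{ for all }v\in\mathcal V\}$ be the dual cone.

**Lemma 2.** *If $r\in\mathcal R(\Delta)$, $R\ge0$ and $R-r\in\operatorname{cone}\mathcal V$, then $R\in\mathcal R(\Delta)$.*

*Proof.* First suppose $R-r=tv$ with $v\in\mathcal V$ and $t\geq0$. The first three kinds of vector correspond to padding, rerouting and repetition. For the fourth, remove two strings of $nt$ bits from $M_{123}$. Send one on link $12$, the other on link $13$, and their modulo-two sum on link $23$. Every receiver recovers both.

In general, write $R-r=\sum_vt_vv$ with $t_v\geq0$. Start from $r+\epsilon\mathbf 1$ and perform $N$ rounds, each applying all the steps $t_vv/N$. Every intermediate point lies within $O(1/N)$ of the segment from $r+\epsilon\mathbf 1$ to $R+\epsilon\mathbf 1$. It is therefore nonnegative for large $N$. Let $\epsilon\to0$. ∎

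The next lemma shows that the 18 inequalities and the four realizations match.

**Lemma 3.** *Suppose $R$ satisfies (2)–(5) with all right sides replaced by zero. Then $\alpha\cdot R\ge\min_{0\le k\le3}\alpha\cdot m^{(k)}$ for every $\alpha\in\mathcal K$.*

*Proof.* Introduce coordinates $(z;y_1y_2y_3;d_1d_2d_3)$ for $\alpha$ by

$$\alpha_i=y_i+d_i,\qquad\alpha_{ij}=z+y_i+y_j,\qquad\alpha_{123}=z+y_1+y_2+y_3 .$$

Membership in $\mathcal K$ implies

$$z,y_i,d_i\ge0,\qquad d_i\le z+y_j,\qquad d_i+d_j\ge z\qquad(i\ne j). \tag{15}$$

By symmetry, assume $y_3=\min_iy_i$. Put $\psi(\alpha)=d_1+d_2+d_3-2z-y_3$. Then $\alpha\cdot m^{(3)}=\alpha\cdot m-\chi\psi(\alpha)$.

Each expression in the following table is nonnegative by hypothesis. Call its vector of coefficients of $R$ a *generator*. A star means that all permutations of the receivers are included.

| Expression | Generator | $\psi$ |
|---|---|---|
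| $s_1+s_2+s_3-s_{123}$ | $(2;000;111)$ | $-1$ |
| $s_1+s_2+s_3$ | $(0;111;000)$ | $-1$ |
| $s_1$ and $s_2$ | $(0;100;000)$ and $(0;010;000)$ | $0$ |
| $u_{12}$ | $(1;000;110)^*$ | $0$ |
| $s_{123}+u_{12}+u_{13}$ | $(0;111;100)^*$ | $0$ |
| $s_\emptyset$ | $(1;000;111)$ | $1$ |
| $s_\emptyset+s_{12}$ | $(0;110;001)$ | $1$ |
| $s_{123}+u_{12}+s_\emptyset$ | $(0;111;110)^*$ | $1$ |
| $s_{123}+2s_\emptyset$ | $(0;111;111)$ | $2$ |

For $S\ne\emptyset$ one has $s_S=\sum_{T\supseteq S}(R_T-m_T)$, while $s_\emptyset=\sum_T(R_T-m_T)+\chi$. In each row, $s_\emptyset$ occurs exactly $\psi^+$ times. So every generator $\gamma$ satisfies

$$\gamma\cdot(R-m)+\chi\,\psi(\gamma)^+\ge0. \tag{16}$$

*Step 1: $\alpha$ is a nonnegative combination of generators.* Put $d_i'=\min\{d_i,z\}$ and $d''=d-d'$, so that $\alpha=(z;0;d')+(0;y;d'')$.

The polytope $\{d\in[0,1]^3:d_i+d_j\ge1\}$ has the vertices $(1,1,1)$, $(\frac12,\frac12,\frac12)$ and the permutations of $(1,1,0)$. By (15), the first summand is therefore a nonnegative combination of generators.

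For the second summand, (15) gives $0\le d_i''\le y_j$ for $j\ne i$. Write this summand as the integral over $t>0$ of the zero-one vector that marks its coordinates larger than $t$. If $t<y_3$, that vector has $y$-part $111$, and it is a generator whatever its $d$-part. If $t\ge y_3$, it is either $(0;110;001)$ or a sum of a subset of $(0;100;000)$ and $(0;010;000)$.

*Step 2: generators with opposite signs of $\psi$ are not both needed.* For $c\in\{0,1\}$,

$$\begin{aligned}
(2;000;111)+(1;000;111)&=(1;000;110)+(1;000;101)+(1;000;011),\\
(2;000;111)+(0;110;001)&=(0;100;000)+(0;010;000)+(1;000;101)+(1;000;011),\\
(2;000;111)+(0;111;11c)&=(0;111;100)+(1;000;011)+(1;000;11c),\\
(0;111;000)+(1;000;111)&=(0;111;100)+(1;000;011),\\
(0;111;000)+(0;110;001)&=(0;111;001)+(0;100;000)+(0;010;000),\\
(0;111;000)+(0;111;11c)&=(0;111;100)+(0;111;01c).
\end{aligned}$$

Together with the permutations of the third and sixth, these identities cover every pair of generators with opposite signs. No right side contains a generator with $\psi<0$.

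Choose a representation of $\alpha$ with the least total weight on the generators with $\psi<0$. By the identities, it cannot use generators of both signs. Summing (16) over this representation gives

$$\alpha\cdot R\ge\alpha\cdot m-\chi\psi(\alpha)^+ .$$

The right side equals $\alpha\cdot m^{(0)}$ or $\alpha\cdot m^{(3)}$. ∎

**Theorem 3.** *Let $L=3$ and $\Delta_i>0$. For every source with covariance $Q_X$ and finite differential entropy,*

$$\mathcal O(\Delta)+p\mathbf 1\subseteq\mathcal R(\Delta),\qquad\mathcal R(\Delta)+\delta(X)\mathbf e_{123}\subseteq\mathcal O(\Delta).$$

*For Gaussian $X$ one has $\delta(X)=0$. In that case, for every $\alpha\in\mathcal K$, the least weighted sum rate $T(\alpha)=\inf_{R\in\mathcal R(\Delta)}\alpha\cdot R$ satisfies*

$$-0.17p\,\alpha\cdot\mathbf 1\le T(\alpha)-\min_k\alpha\cdot m^{(k)}\le0.82p\,\alpha\cdot\mathbf 1 .$$

*Proof.* The second inclusion is Theorem 1. For the first, let $R\in\mathcal O(\Delta)$. The coefficients of $R$ sum to $9$ in (3), to $11$ in (4), and to at least $13$ in each inequality of (5). Hence $R+0.17p\mathbf 1$ satisfies the hypothesis of Lemma 3, and

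$$\alpha\cdot R+0.17p\,\alpha\cdot\mathbf 1\ge\min_k\alpha\cdot m^{(k)}\qquad(\alpha\in\mathcal K). \tag{17}$$

Every $\alpha\in\mathcal K$ satisfies $0\le\alpha_S\le\alpha_{123}$. Theorem 2 and (17) therefore give

$$\alpha\cdot(R+p\mathbf 1)\ge\min_k\alpha\cdot r^{(k)}\qquad(\alpha\in\mathcal K).$$

The linear functionals bounded below on the polyhedron $\operatorname{conv}\{r^{(k)}\}+\operatorname{cone}\mathcal V$ are exactly those in $\mathcal K$. By the separation theorem, this polyhedron contains $R+p\mathbf 1$. Time sharing and Lemma 2 now give $R+p\mathbf 1\in\mathcal R(\Delta)$.

The bounds on $T(\alpha)$ follow from (17) and Theorem 2. ∎

**Remark 2 (the Pangloss plane).** Let $X$ be Gaussian. The definitions give

$$s_1+s_2+s_3+s_\emptyset-\chi=s_{123}+u_{12}+u_{13}+u_{23},$$

and the right side is at least $-2.2p$ on $\mathcal R(\Delta)$. On the Pangloss plane the sum rate equals the joint RDF, which is at most $g(D_1:D_2:D_3)$. There $s_\emptyset\le\ell(3)$, so the received rates exceed the marginal RDFs by at least $\chi-3p$ in total.

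This penalty is unbounded. For independent standard scalars $X_1,X_2$, with $X_3=(X_1+X_2)/\sqrt2$ and $\Delta_i=\Delta\to0$, one has $\chi=\frac12\log(1/\Delta)+O(1)$.

**Corollary 1.** *There is a universal constant $C$ such that, whenever $X$ has a log-concave density,*

$$\mathcal O(\Delta)+p\mathbf 1\subseteq\mathcal R(\Delta),\qquad\mathcal R(\Delta)+Cp\,\mathbf e_{123}\subseteq\mathcal O(\Delta).$$

*Proof.* The slicing theorem of Klartag and Lehec [17], in its equivalent form for densities [18], gives a universal $C_0$ such that every log-concave density $\rho$ of covariance $Q_X$ satisfies $\sup\rho\le C_0^p(\det Q_X)^{-1/2}$. As observed in [18], the bound $h(X)\ge-\log\sup\rho$ then gives $\delta(X)\le\ell(2\pi eC_0^2)$. Apply Theorem 3. ∎

The realizations of Theorem 2 are modeled on the classical decomposition of three subspaces [19], which Yao and Jafar [20] used for a broadcast problem. Over a finite field this model gives an exact result.

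**Corollary 2.** *Let $X$ be uniform on $\mathbb F_q^p$, let $X_i=B_iX$, and let $A_i$ be the row space of $B_i$. Require vanishing block error probability, and measure rates in $q$-ary symbols. Put $a_S=\dim\bigcap_{i\in S}A_i$ for $S\neq\emptyset$, and $a_\emptyset=\dim(A_1+A_2+A_3)$. Then the rate region consists exactly of the $R\ge0$ that satisfy (2)–(5) with zero right sides.*

*Proof.* Repeat the proof of Theorem 1, taking for $Y$ the linear functions of $X$ in $A_1\cap A_2$ in parts (b) and (c), and those in $A_1\cap A_2\cap A_3$ in part (d). Then $f(\emptyset)$ equals $a_{12}$ or $a_{123}$, respectively. Up to $o(1)$, Fano's inequality gives (10) and $f(F_i)=0$ for the receivers concerned. In part (c) it also gives

$$H(F_3)+f(F_3)\ge\dim\big(A_3+(A_1\cap A_2)\big)=a_3+a_{12}-a_{123}.$$

So the converse holds with no additive constants.

By [19], a space with three subspaces is a direct sum of one-dimensional pieces and of planes on which the subspaces are three distinct lines. A dimension count shows that there are $\chi$ planes. Send each one-dimensional piece on the link to the receivers that want it. Sending the three symbols of each plane privately achieves $m^{(0)}$. Sending the symbol of receiver $i$ on link $ik$, and that of receiver $j$ on link $jk$, achieves $m^{(k)}$. Lemma 3, separation and the operations of Lemma 2 complete the proof. ∎

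## III. Networks with Four or More Receivers

In Theorem 3 the number of inequalities does not depend on the source. This fails as soon as there is a fourth receiver.

The construction uses four projections whose sum is a multiple of the identity, as in [21], [22]. The final counting argument is the hiding-set method of [23]. The proof also uses the geometric Brascamp-Lieb inequality in its entropy form [24]. That inequality implies that, if $Y$ is an isotropic Gaussian vector and the matrices $C_i$ have orthonormal rows with $\sum_iC_i^TC_i=\beta I$, then every RV $U$ satisfies

$$\sum_iI(C_iY;U)\le\beta\,I(Y;U). \tag{18}$$

**Theorem 4.** *Let $L\ge4$ and $N\ge2$, and put $q=N(N+1)/2$. There are a Gaussian source of dimension $p=N(N+2)$, matrices $B_i$, and $\kappa>0$ with the following property. For all large $\lambda$ and $\Delta_i=q4^{-\lambda}$, every polyhedron $\mathcal P$ with*

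$$\mathcal P+\kappa\lambda\mathbf 1\subseteq\mathcal R(\Delta)\subseteq\mathcal P$$

*needs at least $N$ defining inequalities besides nonnegativity.*

*Proof. (a) The source.* Let $X$ consist of independent standard Gaussian blocks $X^{(k)}\in\mathbb R^{2k+1}$, $k=1,\dots,N$. In block $k$, with standard basis $(\mathbf e_l)$, take the unit vectors

$$v_l^\pm=\sqrt{1-\tfrac l{2k+1}}\;\mathbf e_l\pm\sqrt{\tfrac l{2k+1}}\;\mathbf e_{l+1},\qquad l=1,\dots,2k .$$

Sort them into four classes by sign and by the parity of $l$. Each class consists of $k$ orthonormal vectors, which form the rows of a matrix $B_i^{(k)}$. Direct summation gives

$$\sum_{i=1}^4B_i^{(k)T}B_i^{(k)}=4\sigma_kI,\qquad\sigma_k=\frac k{2k+1}.$$

Put $B_i=\bigoplus_kB_i^{(k)}$ for $i\le4$, so that each has $q$ orthonormal rows. Put $B_i=0$ for $i>4$.

*(b) Achievable points.* Let $[r,r']$ denote the vector with rate $r$ on the link to all receivers, rate $r'$ on each of the private links $1,\dots,4$, and zero elsewhere. Block $k$ can be delivered with error $4^{-\lambda}$ per coordinate in two ways. One uses common rate $(2k+1)\lambda$. The other uses rate $k\lambda$ on each of the four private links.

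Let $\varphi$ be the convex piecewise linear function on $[0,p]$ with $\varphi(0)=q$ and slopes $-\sigma_N,\dots,-\sigma_1$ on consecutive intervals of lengths $2N+1,\dots,3$. By time sharing, $\lambda[r,\varphi(r)]\in\mathcal R(\Delta)$ for all $r\in[0,p]$. On the interval of slope $-\sigma_j$,

$$\varphi(r)+\sigma_jr=q-w_j,\qquad w_j=\sum_{k>j}(\sigma_k-\sigma_j)(2k+1)\le q. \tag{19}$$

*(c) Lower bounds.* Let $R\in\mathcal R(\Delta)$ and $\lambda\geq0$. Let $R'$ be the average of $R_1,\dots,R_4$. Let $R_0$ be the total rate of all other links, and let $M$ be their messages. The time index and the slack $\epsilon$ are suppressed below.

Put $Y=X+Z$, where $Z$ is independent Gaussian noise of covariance $4^{-\lambda}I$. The distortion constraint gives $\frac1nI(B_iY;M,M_i)\ge q(\lambda-\frac12)$ for $i\le4$. Hence, by the chain rule,

$$R_i\ge q(\lambda-\tfrac12)-\tfrac1nI(B_iY;M)\ge q(\lambda-\tfrac12)-\tfrac1n\sum_kI\big(B_i^{(k)}Y^{(k)};M,Y^{(<k)}\big).$$

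Put $t_k=\frac1nI(Y^{(k)};M,Y^{(<k)})$. The blocks are independent, so $\sum_kt_k\le R_0$. Data processing through $X^{(k)}$ gives $t_k\le(2k+1)(\lambda+\frac12)$. Averaging over $i$ and applying (18) gives

$$R'\ge q(\lambda-\tfrac12)-\sum_k\sigma_kt_k .$$

Since $\sigma_kt_k\le\sigma_jt_k+(\sigma_k-\sigma_j)^+(2k+1)(\lambda+\frac12)$, it follows that

$$R'+\sigma_jR_0\ge\lambda(q-w_j)-q,\qquad j=1,\dots,N. \tag{20}$$

*(d) Counting inequalities.* Let $r_j$ be the midpoint of the interval of slope $-\sigma_j$. The slopes are distinct, so there is $\tau$ with $0<\tau\le\min_j\varphi(r_j)$ and

$$\varphi\Big(\frac{r_j+r_l}2\Big)\le\frac{\varphi(r_j)+\varphi(r_l)}2-\tau\qquad(j\ne l).$$

Put $\kappa=2^{-L}\tau$ and $\pi_j=\lambda[r_j,\varphi(r_j)-\tau]\ge0$. By (b), the midpoint of any two distinct $\pi_j$ lies in $\mathcal R(\Delta)$, and hence in $\mathcal P$.

By (19) and $\sigma_j<\frac12$, the left side of (20) at $\pi_j+\kappa\lambda\mathbf 1$ is at most $\lambda(q-w_j-\tau/2)$. For $\lambda>2q/\tau$ this violates (20), so $\pi_j\notin\mathcal P$.

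Each $\pi_j$ therefore violates a defining inequality of $\mathcal P$. No two violate the same one, because their midpoint satisfies it. ∎

## IV. Concluding Remarks

For three receivers and square-error distortions, three marginal reverse water-filling solutions determine the Gaussian Gray-Wyner region to within one bit per source dimension on each link. No optimization over auxiliary RVs remains: eight log-determinants specify the 18 inequalities, and four realizations, combined with rerouting and modulo-two sums, approach them. For four or more receivers, no list of inequalities of bounded length can do the same.

Two questions remain open. One is the exact three-receiver Gaussian region. The other is whether linear maps, quantizers and linear network codes stay within a bounded gap of the four-receiver region.
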